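# Exact consensus conditions for sign-preserving node nonlinearities, and weight-independent conditions for discontinuous edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Filippov solutions of first-order consensus protocols on fixed digraphs, with sign-preserving nonlinearities that need be neither continuous nor monotone. For nonlinearities at the nodes only, the sufficient conditions of Wei, Everts, Camlibel and van der Schaft are replaced by a necessary and sufficient one, with no added assumption. For nonlinearities on the edges only, each continuous at the origin or having two nonzero one-sided limits there, we characterize consensus under all positive weights. With both kinds present, a graph condition characterizes consensus under all positive weights and all nonlinearities whose discontinuities at the origin sit at prescribed nodes and edges. Deciding this condition is coNP-complete.

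*Key words:* Multi-agent systems; Consensus; Filippov solutions; Directed graphs; Computational complexity.

## 1 Introduction

Relays, coarse sensors and friction lead to agreement protocols with discontinuous right-hand sides. The linear protocol reaches consensus exactly when the graph has a directed spanning tree. With discontinuities this is no longer enough, even if every agent is attracted by each of its neighbors. This paper asks what has to take the place of the spanning tree condition.

For continuous protocols the question is well understood; see [2] for delayed couplings and [3] for switching graphs. Among discontinuous protocols, those built from the signum function were studied in [4,5]. Our starting point is the work of Wei, Everts, Camlibel and van der Schaft [1], who allow arbitrary sign-preserving functions at the nodes and on the edges. They observed that agents which agree may still move together, and called this *sliding consensus*. Their main theorem, for node nonlinearities, gives three conditions on the roots, each sufficient for convergence to a constant consensus. They extend it to continuous edge functions, treat discontinuous edge functions on undirected graphs, and leave discontinuous edge functions on digraphs open.

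Later results concern particular functions or graphs. In [6], finite-time consensus is characterized on undirected graphs whose node functions are signum or Lipschitz. In [7], monotone edge functions are treated on undirected graphs, directed rings and directed trees. Closest to the open problem is [8], which gives a necessary and sufficient condition on a given weighted digraph when every edge carries the signum function and bounded disturbances act. There the relays are regularized independently, which yields a larger inclusion than the one used in [1] and here, and sliding consensus counts as consensus.

This paper makes three contributions. First, for node nonlinearities we determine exactly which systems in the class of [1] achieve consensus (Theorem 5). Second, we settle the open problem of [1] in its weight-independent form. For given edge functions, each continuous at the origin or with two nonzero one-sided limits, Theorem 12 characterizes consensus under all weights. Theorem 16 gives a sufficient condition for arbitrary sign-preserving node and edge functions. It is the weakest possible condition that uses only the graph and the knowledge of which functions are discontinuous at the origin. Third, this condition is shown to be coNP-complete (Theorem 19). We do not characterize consensus for a single given weight matrix when edge functions are discontinuous at the origin.

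The use of the largest and smallest state as Lyapunov functions, and the cancellation of opposite edges, come from [1]. Obstructions formed by self-supporting groups of agents are known in other models: the communities of [8], the cohesive sets of [9], the quorums of [10] and the avoiding sets of [11]. Our hardness proof adapts the idea of [10].

Section 2 collects the tools. Section 3.1 states the problem, Sections 3.2 and 3.3 treat node and edge nonlinearities, and Section 3.4 treats both together. Section 4 deals with complexity, and Section 5 concludes.

## 2 Preliminaries and notations

Let $\mathcal G=(\mathcal I,\mathcal E)$ be a digraph without loops on $\mathcal I=\{1,\dots,n\}$. The edge from $j$ to $i$ is $e_{ji}$, and $N_i=\{j\mid e_{ji}\in\mathcal E\}$. *Weights* are numbers $a_{ij}>0$, $j\in N_i$. The Laplacian $L$ is given by $(Lx)_i=\sum_{j\in N_i}a_{ij}(x_i-x_j)$. Cycles are directed and simple. For $S\subseteq\mathcal I$, we write $\mathcal G[S]$ for the induced subgraph and $x_S$ for the subvector. The all-ones vector of any size is $\mathbf 1$.

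A *source component* is a strongly connected component that no edge enters from outside. Every node can be reached from a source component. The graph has a directed spanning tree if and only if it has exactly one source component, which is then the set $\mathcal I_r$ of roots. The Laplacian of a strongly connected digraph has image $\{z\mid\sigma^\top z=0\}$ for some $\sigma$ with positive entries.

For a measurable, locally essentially bounded $h:\mathbb R^n\to\mathbb R^n$, let
$$\mathcal F[h](x)=\bigcap_{\delta>0}\ \bigcap_{\mu(Z)=0}\overline{\mathrm{co}}\;h\big(B(x,\delta)\setminus Z\big),$$
where $\mu$ is Lebesgue measure. A *solution* of $\dot x=h(x)$ is a locally absolutely continuous function with $\dot x(t)\in\mathcal F[h](x(t))$ almost everywhere. We use three standard facts. The first two are in [12], and the third is a special case of the viability theorem [13, Chapter 3].

**(F1)** The map $\mathcal F[h]$ is upper semicontinuous with nonempty compact convex values, $h(y)\in\mathcal F[h](y)$ for almost all $y$, and
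$$\max_{\nu\in\mathcal F[h](x)}\ell^\top\nu=\operatorname*{ess\,lim\,sup}_{y\to x}\ \ell^\top h(y),\qquad \ell\in\mathbb R^n .$$
In particular, if $h$ takes values in a closed set on sets of positive measure arbitrarily close to $x$, then $\mathcal F[h](x)$ meets that closed set.

**(F2)** A solution starts from every point. A uniformly bounded sequence of solutions on $[0,1]$ has a subsequence that converges uniformly to a solution.

**(F3)** Let $C\subseteq\mathbb R^N$ be locally compact, and let $F$ be upper semicontinuous with nonempty compact convex values. Suppose that for each $\xi\in C$ some $\nu\in F(\xi)$ satisfies $\xi+\tau\nu\in C$ for all small $\tau>0$. Then from each point of $C$ some solution of $\dot\xi\in F(\xi)$ stays in $C$ for a positive time.

## 3 Main results

### 3.1 Problem formulation

Following [1], we study
$$\dot x_i=h_i(x):=f_i(z_i(x)),\qquad z_i(x):=\sum_{j\in N_i}a_{ij}\,g_{ij}(x_j-x_i),\qquad i\in\mathcal I. \tag{1}$$
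All $f_i$ and $g_{ij}$ are assumed throughout to be sign preserving.

**Definition 1.** A function $\varphi:\mathbb R\to\mathbb R$ is *sign preserving* if it is Borel and locally bounded, $\varphi(0)=0$, and $y\varphi(y)$ has a positive lower bound on every compact subset of $\mathbb R\setminus\{0\}$.

In [1] the functions are Lebesgue measurable and the bounds are imposed on $\mathcal F[\varphi]$. Such a function agrees almost everywhere with one as in Definition 1: take a Borel representative and, for $y\ne0$, replace its value by the nearest point of $\mathcal F[\varphi](y)$. If all $g_{ij}$, or all $f_i$, are the identity, this does not change $\mathcal F[h]$, so no generality is lost. When two nonlinearities are composed, the values of $f_i$ on a null set can matter, which is why we use pointwise bounds.

System (1) *achieves consensus* if every solution converges to $\eta\mathbf 1$ for some constant $\eta$, which may depend on the solution. We will also establish
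$$x(t)\in[\min_ix_i(0),\max_ix_i(0)]^n\quad\text{for all solutions and all }t\ge0. \tag{2}$$

Let $\mathcal I_d$ be the set of *jump nodes*, those $i$ for which $f_i$ is discontinuous at the origin. Let $\mathcal E_d$ be the set of *jump edges*, those $e_{ji}$ for which $g_{ij}$ is discontinuous at the origin. Put $\mathcal G_d=(\mathcal I,\mathcal E_d)$. A function has a *proper jump* if both its one-sided limits at the origin exist and are nonzero.

Write $V(x)=\max_ix_i$ and $W(x)=-\min_ix_i$. Let $\alpha(x)$ and $\beta(x)$ be the sets of nodes with the largest and the smallest state. Replacing $x$ by $-x$ and every nonlinearity $\varphi(y)$ by $-\varphi(-y)$ gives a system of the same form. The words "by symmetry" refer to this substitution.

Two lemmas underlie all our sufficiency proofs.

**Lemma 2.** *Suppose that $x_j\le x_i$ for all $j\in N_i$, with strict inequality whenever $e_{ji}\in\mathcal E_d$. Let $\nu\in\mathcal F[h](x)$. If $x_j<x_i$ for some $j\in N_i$, then $\nu_i<0$. If $i\notin\mathcal I_d$ or $N_i=\emptyset$, then $\nu_i\le0$.*

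*Proof.* As $y\to x$, the terms of $z_i(y)$ with $x_j=x_i$ tend to zero, and each other term stays in a compact subset of $(-\infty,0)$. If there is a term of the second kind, then $z_i(y)$ and $h_i(y)$ stay in compact subsets of $(-\infty,0)$. Otherwise $z_i(y)\to0$, and then $h_i(y)\to0$ if $i\notin\mathcal I_d$ or $N_i=\emptyset$. ∎

**Lemma 3.**

*(a) Let $x(\cdot)$ be a solution and $\emptyset\ne S\subseteq\mathcal I$. For almost all $t$, the derivative of $\max_{i\in S}x_i(t)$ equals $\dot x_k(t)$ for every $k\in S$ attaining the maximum. The same holds for the minimum.*

*(b) Solutions are bounded on bounded time intervals and extend to $[0,\infty)$.*

*(c) Suppose that, for all $x$ and $\nu\in\mathcal F[h](x)$, $\nu_{\alpha(x)}=c\mathbf 1$ implies $c\le0$, and $\nu_{\beta(x)}=c\mathbf 1$ implies $c\ge0$. Then (2) holds. If moreover $\nu$ can vanish on $\alpha(x)\cup\beta(x)$ only when $\alpha(x)\cap\beta(x)\neq\emptyset$, then (1) achieves consensus.*

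*Proof.* (a) Take $t>0$ at which $x$ and the maximum are differentiable. The nonnegative function $\max_{i\in S}x_i-x_k$ vanishes at $t$, so its derivative there is zero.

(b) If $i\in\alpha(x)$ and $y$ is near $x$, then $z_i(y)\le Z_i:=\sum_ja_{ij}\sup_{[0,1]}g_{ij}$, so $h_i(y)\le\sup_{[0,Z_i]}f_i$. By (a), $V$ grows at most linearly along solutions. By symmetry, so does $W$.

(c) By (a), $V$ and $W$ are nonincreasing along every solution. This gives (2), and they have finite limits $V_\infty$ and $W_\infty$. By (F2), a subsequence of the shifts $x(k+\cdot)$ converges on $[0,1]$ to a solution $\xi$ with $V(\xi)\equiv V_\infty$ and $W(\xi)\equiv W_\infty$. By (a), $\dot\xi(t)$ vanishes on $\alpha(\xi(t))\cup\beta(\xi(t))$ for almost all $t$. Hence these two sets meet, which means $V_\infty=-W_\infty$. ∎

### 3.2 Node nonlinearity

When all $g_{ij}$ are the identity, (1) becomes
$$\dot x=f(-Lx). \tag{3}$$
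We first reduce the problem to the roots. This step needs only $\mathcal E_d=\emptyset$.

For a source component $R$, the map $h_R$ depends only on $x_R$. By (F1), the projection of $\mathcal F[h](x)$ onto the coordinates in $R$ is the Filippov set of this subsystem. It is the same set $K_R$ for all $x$ with $x_R\in\operatorname{span}\{\mathbf 1\}$. Put $D_R=\{c\in\mathbb R\mid c\mathbf 1\in K_R\}$.

**Lemma 4.** *Let $\mathcal E_d=\emptyset$. System (1) achieves consensus if and only if $\mathcal G$ has a directed spanning tree and $D_{\mathcal I_r}\subseteq\{0\}$. In that case (2) holds.*

*Proof.* Assume the two conditions, and let $\nu\in\mathcal F[h](x)$ satisfy $\nu_{\alpha(x)}=c\mathbf 1$. If $\mathcal I_r\not\subseteq\alpha(x)$, some edge enters $\alpha(x)$ from outside, and Lemma 2 gives $c<0$. Otherwise $c\in D_{\mathcal I_r}$, so $c=0$. The symmetric statements hold for $\beta(x)$, and Lemma 3(c) applies.

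Conversely, assume consensus. Suppose $0\ne c\in D_R$ for some source component $R$. Apply (F3) to the closed set $\{(s,x)\mid x_R=s\mathbf 1\}$ and the map $\{c\}\times\mathcal F[h](x)$. With Lemma 3(b), this gives a solution with $x_R(t)=ct\mathbf 1$ for all $t\geq0$, a contradiction. So $D_R\subseteq\{0\}$ for every source component, and by the first part each of these subsystems satisfies (2). If there were two source components, we could start one at $0$ and the other at $\mathbf 1$, and neither would move. Hence there is only one. ∎

Define the finite nonnegative numbers
$$p_i=\operatorname*{ess\,lim\,sup}_{y\downarrow0}f_i(y),\qquad q_i=\operatorname*{ess\,lim\,sup}_{y\uparrow0}\,(-f_i(y)).$$

**Theorem 5.** *For any weights and any sign-preserving $f_i$, system (3) achieves consensus if and only if $\mathcal G$ has a directed spanning tree and one of the following holds:*

*(i) there are roots $i$ and $j$, possibly different, with $p_i=0$ and $q_j=0$;*

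*(ii) $|\mathcal I_r|=1$;*

*(iii) $\mathcal I_r$ consists of two nodes $i,j$, and for some $\kappa>0$*
$$\operatorname*{ess\,lim}_{s\to0}\ \big[f_i(a_{ij}s)+\kappa f_j(-a_{ji}s)\big]=0 .$$

*In that case (2) holds.*

*Proof.* By Lemma 4 we may assume that there is a spanning tree. Write $r=|\mathcal I_r|$, $K=K_{\mathcal I_r}$ and $D=D_{\mathcal I_r}$. All indices below range over $\mathcal I_r$. We must show that $D\subseteq\{0\}$ if and only if (i), (ii) or (iii) holds. If $r=1$, then $K=\{0\}$, so let $r\ge2$.

The Laplacian of $\mathcal G[\mathcal I_r]$ maps onto a hyperplane $H=\{z\mid\sigma^\top z=0\}$ with $\sigma$ positive. In suitable linear coordinates this map is a projection, so (F1) gives
$$\max_{\nu\in K}\ell^\top\nu=\operatorname*{ess\,lim\,sup}_{z\to0,\ z\in H}\ \sum_i\ell_if_i(z_i), \tag{4}$$
with respect to Lebesgue measure on $H$. Any $r-1$ of the $z_i$ can serve as coordinates on $H$.

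*Sufficiency.* By (4), $K\subseteq\prod_i[-q_i,p_i]$, so (i) implies $D\subseteq\{0\}$. Condition (iii) says exactly that $\nu_i+\kappa\nu_j=0$ on $K$, which also implies $D\subseteq\{0\}$.

*Necessity.* Suppose that $D\subseteq\{0\}$ and that (i) fails. By symmetry we may assume $p_i>0$ for all $i$. The convex sets $K$ and $\{c\mathbf 1\mid c>0\}$ are disjoint. Separating them gives $\ell\ne0$ with
$$\ell^\top\mathbf 1\ge0,\qquad \ell^\top\nu\le0\quad\text{for all }\nu\in K. \tag{5}$$
In particular, $\ell_k>0$ for some $k$.

We claim that all entries of $\ell$ are positive. Suppose $\ell_m\le0$, and let $\delta>0$. For some $\delta'>0$, the set of $z_k\in(\delta',\delta)$ with $f_k(z_k)>p_k/2$ has positive measure. Let $z_k$ range over this set. For $j\ne k,m$, let $z_j$ range over an interval with endpoint $0$ on which $\ell_jz_j\ge0$. Take these intervals shorter than $\delta$, and so short that
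$$z_m=-\sigma_m^{-1}\sum_{j\ne m}\sigma_jz_j$$
is negative. On the resulting subset of $H$, which has positive measure, every term in (4) is nonnegative and the $k$th exceeds $\ell_kp_k/2$. Since $\delta$ is arbitrary, this contradicts (5).

Next fix any $m$. For each $j\ne m$, let $z_j$ range over the points of $(0,\delta)$ where $f_j(z_j)>p_j-\delta$. These sets have positive measure, and $z_m$ is negative and of order at most $\delta$. Letting $\delta\to0$ in (4) and using (5), we obtain $\sum_{j\ne m}\ell_jp_j\le\ell_mq_m$. Thus
$$q_m>0\quad\text{and}\quad\ell^\top p\le\ell_m(p_m+q_m)\qquad\text{for all }m. \tag{6}$$

Since all $q_m$ are positive, the symmetric argument applies too. It gives a positive vector $\ell'$ with $\ell'^\top\nu\ge0$ on $K$ and
$$\ell'^\top q\le\ell'_m(p_m+q_m)\qquad\text{for all }m. \tag{7}$$
Therefore
$$r=\sum_m\frac{p_m}{p_m+q_m}+\sum_m\frac{q_m}{p_m+q_m}\le\sum_m\frac{\ell_mp_m}{\ell^\top p}+\sum_m\frac{\ell'_mq_m}{\ell'^\top q}=2 .$$
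So $r=2$, and the bounds on $\ell^\top p$ and $\ell'^\top q$ in (6) and (7) are equalities. Hence $\ell$ and $\ell'$ are both positive multiples of the vector with entries $1/(p_m+q_m)$. It follows that $\ell^\top\nu=0$ on $K$, which is (iii). ∎

**Remark 6.** The main theorem of [1] requires a single root, or a root whose function is continuous at the origin, or two roots that both satisfy $f_i(0^-)=-f_i(0^+)$. Theorem 5 shows that the two halves of continuity may be supplied by different roots, and that with three or more roots nothing else prevents sliding consensus. If the one-sided limits exist, (iii) may be replaced by $p_ip_j=q_iq_j$. Indeed, (iii) then reads $p_i=\kappa q_j$ and $q_i=\kappa p_j$, and the case in which both products vanish falls under (i). Completeness of solutions, assumed in [1], is automatic by Lemma 3(b).

**Example 7.** On a strongly connected graph with three nodes, let $f_1(y)=y$ for $y\ge0$ and $f_1(y)=-1$ for $y<0$. Let $f_2(y)=-f_1(-y)$ and $f_3=\operatorname{sign}$. All three functions jump at the origin, yet consensus is achieved because $p_1=q_2=0$. Two roots whose one-sided limits give $(p_1,q_1)=(2,1)$ and $(p_2,q_2)=(1,2)$ also achieve consensus. Neither system is covered by [1].

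### 3.3 Edge nonlinearity

When all $f_i$ are the identity, (1) becomes
$$\dot x_i=\sum_{j\in N_i}a_{ij}\,g_{ij}(x_j-x_i). \tag{8}$$
It was shown in [1] that a cycle of three signum edges produces sliding consensus. There is a second obstruction, which a single jump edge can cause, even away from the roots.

**Example 8.** Consider
$$\dot x_1=x_2-x_1,\qquad \dot x_2=\operatorname{sign}(x_1-x_2)+(x_3-x_2),\qquad\dot x_3=0 .$$
Node 3 is the only root. At $x=(s,s,0)^\top$ the Filippov set is $\{0\}\times[-1-s,1-s]\times\{0\}$. So every such point with $|s|\le1$ is an equilibrium: the jump edge lets nodes 1 and 2 resist the root.

**Definition 9.** A nonempty set $S\subseteq\mathcal I$ is *holding* if $N_i\subseteq S$ for every node $i$ that lies in a source component of $\mathcal G_d[S]$.

If $\mathcal G_d$ has no cycle, this says:
$$\text{every }i\in S\text{ receives a jump edge from }S\text{ or satisfies }N_i\subseteq S. \tag{9}$$
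In Example 8, the sets $\{1,2\}$ and $\{3\}$ are holding. Source components of $\mathcal G$ are always holding.

We need two preparatory lemmas. The first uses the following balance condition.

**(R)** There are $w_1,\dots,w_n>0$ such that, whenever $e_{ji}$ lies on a cycle of $\mathcal G_d$, also $e_{ij}\in\mathcal E_d$ and $w_ia_{ij}g_{ij}(0^+)=-w_ja_{ji}g_{ji}(0^-)$, where both limits exist.

**Lemma 10.** *Consider (8) under (R). Let $\mathcal G_d[T]$ be strongly connected and let $x_T=s\mathbf 1$. Suppose that every edge $e_{ji}$ entering $T$ from outside has $x_j\le s$, with strict inequality for jump edges. If $\nu\in\mathcal F[h](x)$ and $\nu_T=c\mathbf 1$, then $c\le0$. If some entering edge has $x_j<s$, then $c<0$.*

*Proof.* Consider $\sum_{i\in T}w_ih_i(y)$ as $y\to x$. Every jump edge inside $T$ lies on a cycle of $\mathcal G_d$, so these edges come in opposite pairs. A pair contributes
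$$w_ia_{ij}g_{ij}(y_j-y_i)+w_ja_{ji}g_{ji}(y_i-y_j),$$
which tends to zero by (R), applied to both of its edges. Every other edge whose endpoints both have state $s$ is continuous at the origin, so its term also tends to zero. The remaining terms are negative and bounded away from zero. Now apply (F1). ∎

The second lemma constructs solutions that do not converge. We state it for the full system, since it is needed again in Section 3.4.

**Lemma 11.** *Consider (1). Let $S\neq\emptyset$, and for each $i\in S$ let $\emptyset\ne M_i\subseteq N_i\cap S$. Suppose that the edges $e_{ji}$ with $j\in M_i$ form a strongly connected graph on $S$, and that each $i\in S$ is of one of two types.*

*(E) $M_i=\{j\}$, $g_{ij}$ has a proper jump, and $f_i$ is continuous at the two points $a_{ij}g_{ij}(0^\pm)$. Put $P_i=f_i(a_{ij}g_{ij}(0^+))$ and $Q_i=-f_i(a_{ij}g_{ij}(0^-))$.*

*(N) $M_i=N_i$, no jump edge enters $i$, and the limits $P_i=f_i(0^+)>0$ and $Q_i=-f_i(0^-)\geq 0$ exist.*

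*Give weight $\varepsilon$ to all edges $e_{ji}$ with $i\in S$ and $j\notin M_i$, and keep the other weights fixed. If*
$$\rho:=\sum_{i\in S}\frac{P_i}{P_i+Q_i}>1,$$
*then consensus fails for all small $\varepsilon>0$. If all $Q_i$ are positive, the same conclusion holds without the condition on $\rho$, unless $S$ consists of two nodes $i,j$ with $P_iP_j=Q_iQ_j$.*

*Proof.* Assume $\rho>1$, and let $\Omega=\{x\mid V(x)+W(x)<1\}$. The terms with weight $\varepsilon$ are $O(\varepsilon)$ uniformly on $\Omega$. Hence there is $m>0$ such that, for small $\varepsilon$ and $y\in\Omega$, we have $h_i(y)\ge m$ in the following two situations:

- $i$ is of type (E), $M_i=\{j\}$ and $y_j>y_i$. Here $z_i(y)$ lies in a fixed compact subset of $(0,\infty)$.
- $i$ is of type (N) and $z_i(y)>0$. Here $z_i$ is bounded on $\Omega$, and $f_i$ has a positive lower bound on bounded subsets of $(0,\infty)$.

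Put $\delta=\frac12(1-1/\rho)\min_{i\in S}P_i$ and $\gamma=\min\{m,\delta\}$. Let $x\in\Omega$, and let $B$ be the set of nodes attaining $\min_{i\in S}x_i$. We claim that, for $\varepsilon$ below a threshold independent of $x$,
$$\text{some }\nu\in\mathcal F[h](x)\text{ has }\nu_i\ge\gamma\text{ for all }i\in B. \tag{10}$$

By strong connectivity we can list $B$ as $i_1,\dots,i_b$ so that each $M_{i_l}$ meets $(S\setminus B)\cup\{i_1,\dots,i_{l-1}\}$. If $B=S$, the first node is exempt from this requirement and can be any prescribed $k\in S$.

Let $y$ be obtained from $x$ by lowering each $x_{i_l}$ by $d_1+\dots+d_l$, with small $d_1,\dots,d_b>0$. For a nonexempt node $i_l$, some member of $M_{i_l}$ now lies at least $d_l$ above it. No node of $S$ lies more than $d_{l+1}+\dots+d_b$ below it. The edges into a node of type (N) come from $S$ and are continuous at the origin. So, choosing $d_1,d_2,\dots$ successively small enough, we get $z_{i_l}>0$ on a neighborhood of $y$ for each nonexempt node of type (N). We thus have open sets, arbitrarily close to $x$, on which every nonexempt node of $B$ is in one of the two situations above. If $B\ne S$, then (10) follows from (F1).

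Let $B=S$. We may shrink these open sets so that $k$ is strictly the highest node of $S$ on them. As the sets approach $x$, the input $z_i$ of a node of type (N) tends to zero, from below if $i=k$ and from above otherwise. For a node of type (E), the input comes within $O(\varepsilon)$ of $a_{ij}g_{ij}(0^-)$ if $i=k$, and of $a_{ij}g_{ij}(0^+)$ otherwise. So for small $\varepsilon$, (F1) gives $\nu^k\in\mathcal F[h](x)$ with
$$\nu^k_k\ge-Q_k-\delta,\qquad\nu^k_i\ge P_i-\delta\quad(i\in S,\ i\ne k).$$
The numbers $\lambda_k=P_k/(\rho(P_k+Q_k))$ sum to one. The vector $\nu=\sum_{k\in S}\lambda_k\nu^k$ satisfies, for $i\in S$,
$$\nu_i\ge P_i-\lambda_i(P_i+Q_i)-\delta=(1-1/\rho)P_i-\delta\ge\gamma .$$
This proves (10).

By (10), we can apply (F3) to the set $\{(s,x)\mid x\in\Omega,\ \min_{i\in S}x_i\ge s\}$ and the map $\{\gamma\}\times\mathcal F[h](x)$. Extend the resulting solution as far as possible, using Lemma 3(b). From every point of $\Omega$ we obtain a solution with
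$$\min_{i\in S}x_i(t)\ge\min_{i\in S}x_i(0)+\gamma t$$
for as long as it stays in $\Omega$.

Suppose that the system achieves consensus. Then this solution must leave $\Omega$. Continue it by any solution for at least one time unit, until it is back in $\Omega$, and repeat the construction. The result is a solution with $V+W=1$ at arbitrarily large times, a contradiction.

Finally, if all $Q_i$ are positive, then by symmetry the conclusion also holds when $|S|-\rho>1$. As $|S|\ge2$, only the case $|S|=2$, $\rho=1$ remains, and this is the stated exception. ∎

**Theorem 12.** *Suppose that each $g_{ij}$ is continuous at the origin or has a proper jump. Then (8) achieves consensus for all weights if and only if both of the following hold:*

*(a) $\mathcal G_d$ has no cycle of length three or more, and each of its cycles $e_{ij},e_{ji}$ of length two satisfies*
$$g_{ij}(0^+)\,g_{ji}(0^+)=g_{ij}(0^-)\,g_{ji}(0^-);$$

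*(b) any two holding sets intersect.*

*In that case (2) holds for all weights.*

*Proof. Sufficiency.* Under (a), the edges on cycles of $\mathcal G_d$ come in opposite pairs, and these pairs form an undirected forest. For each pair, (R) prescribes the ratio $w_i/w_j$ twice, and the two values agree by the identity in (a). Ratios can be prescribed freely on a forest, so (R) holds for all weights.

Let $\nu\in\mathcal F[h](x)$ with $\nu_{\alpha(x)}=c\mathbf 1$. Lemma 10 applies to each source component of $\mathcal G_d[\alpha(x)]$. It gives $c\le0$, with equality only if $\alpha(x)$ is holding. The symmetric statement holds for $\beta(x)$. By Lemma 3(c), condition (a) alone implies (2), and (a) and (b) together imply consensus.

*Necessity of (a).* Apply Lemma 11 to a cycle that violates (a). All its nodes are of type (E), with $M_i$ consisting of the predecessor of $i$.

*Necessity of (b).* We may assume (a). Let $S$ and $S'$ be disjoint holding sets. Each $i\in S$ outside the source components of $\mathcal G_d[S]$ is reached from their union by a shortest path in $\mathcal G_d[S]$. Call its predecessor on such a path its *parent* $\pi(i)$. Do the same in $S'$. For each node with a parent, give weight $1$ to the edge from the parent and weight $\varepsilon$ to its other incoming edges. Give all remaining edges weight $1$.

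A function with a proper jump is bounded away from zero on $0<|y|\le2$. So for small $\varepsilon$, all $x\in[0,1]^n$ and all $\nu\in\mathcal F[h](x)$,
$$x_{\pi(i)}\ne x_i\quad\Longrightarrow\quad\nu_i\,(x_{\pi(i)}-x_i)>0 . \tag{11}$$

Take any solution starting in $[0,1]^n$ with $x_S(0)=0$ and $x_{S'}(0)=\mathbf 1$. By (2) it stays in $[0,1]^n$. We show that $\max_{i\in S}x_i$ is nonincreasing. At almost every time, the set $B\subseteq S$ of maximizers has a common velocity $c$, by Lemma 3(a).

If some node of $B$ has its parent outside $B$, then $c<0$ by (11). Otherwise, following parents shows that $B$ meets a source component $T_0$ of $\mathcal G_d[S]$. Let $T$ be a source component of $\mathcal G_d[B\cap T_0]$. Since $S$ is holding, all edges into $T$ come from $S$. A jump edge into $T$ from a node of $B$ starts in $T_0$, and hence in $T$. So Lemma 10 applies to $T$ and gives $c\le0$.

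By symmetry, $\min_{i\in S'}x_i$ is nondecreasing. Thus $x_S\equiv0$ and $x_{S'}\equiv\mathbf 1$, and consensus fails. ∎

**Remark 13.** If no edge or every edge is a jump edge, each holding set contains a source component of $\mathcal G$, so (b) is the spanning tree condition. The first case recovers the result of [2] without delays. The second shows that the signum protocol achieves consensus for all weights exactly when $\mathcal G$ has a spanning tree and no cycle of length three or more.

The sufficiency proof also shows that (R) and (b) imply consensus for a given choice of weights, whether or not the jumps are proper. With $w=\mathbf 1$ this contains the theorem of [1] for connected undirected graphs, under whose assumptions $\mathcal I$ is the only holding set.

**Example 14.** In Example 8, move the signum function to the opposite edge, so that $\dot x_1=\operatorname{sign}(x_2-x_1)$ and $\dot x_2=(x_1-x_2)+(x_3-x_2)$. By (9), a holding set that contains 1 contains 2, and one that contains 2 contains 3. All holding sets therefore contain node 3, and consensus is achieved for all weights.

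### 3.4 Combining node and edge nonlinearities

In the full system, jump nodes and jump edges can act together to move a group of agents that agree.

**Definition 15.** A nonempty set $S\subseteq\mathcal I$ is *drifting* if every $i\in S$ receives a jump edge from $S$, or is a jump node with $\emptyset\ne N_i\subseteq S$.

Consider the following conditions, which depend only on $\mathcal G$, $\mathcal I_d$ and $\mathcal E_d$.

**(A)** There is no drifting set.

**(B)** Any two holding sets intersect.

The nodes of a cycle of $\mathcal G_d$ form a drifting set. So under (A), holding sets are described by (9).

**Theorem 16.** *Consider system (1).*

*(i) If (A) and (B) hold, then for all weights the system achieves consensus and satisfies (2).*

*(ii) Suppose that all discontinuities at the origin are proper jumps, and that each $f_i$ has at most countably many discontinuities. If (A) or (B) fails, then consensus fails for some weights, after the negative values of the $f_i$ have been multiplied by a suitable $\kappa\in(0,1]$. If no drifting set has exactly two nodes, one can take $\kappa=1$.*

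*(iii) Conditions (A) and (B) hold if and only if consensus is achieved for all weights and all sign-preserving functions with the given $\mathcal I_d$ and $\mathcal E_d$.*

*Proof.* (i) Let $\nu\in\mathcal F[h](x)$ with $\nu_{\alpha(x)}=c\mathbf 1$. Since $\alpha(x)$ is not drifting, some $i\in\alpha(x)$ receives no jump edge from $\alpha(x)$ and satisfies $i\notin\mathcal I_d$, or $N_i=\emptyset$, or $N_i\not\subseteq\alpha(x)$. In each case Lemma 2 gives $c\le0$.

If $\alpha(x)$ is not holding, then by (9) some $i\in\alpha(x)$ receives no jump edge from $\alpha(x)$ and has $N_i\not\subseteq\alpha(x)$. Lemma 2 then gives $c<0$. The symmetric statements hold for $\beta(x)$, and by (B) Lemma 3(c) applies.

(ii) First let $S_0$ be a drifting set. If $i\in S_0$ receives a jump edge from $S_0$, choose one such edge $e_{ji}$ and put $M_i=\{j\}$. Choose $a_{ij}$ so that $f_i$ is continuous at $a_{ij}g_{ij}(0^\pm)$, which excludes only countably many values. For the other $i\in S_0$, put $M_i=N_i$. These are jump nodes with $\emptyset\neq N_i\subseteq S_0$, and no jump edge enters them.

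Let $S$ be a source component of the graph on $S_0$ with edges $e_{ji}$, $j\in M_i$. Then $M_i\subseteq S$ for all $i\in S$. So $S$ is drifting, $|S|\geq2$, and $S$ is as in Lemma 11 with all $P_i$ and $Q_i$ positive. If $|S|\ge3$, that lemma applies with $\kappa=1$. If $|S|=2$, choose $\kappa$ so small that $\sum_{i\in S}P_i/(P_i+\kappa Q_i)>1$, and apply the lemma to the modified system.

Now suppose that (A) holds and that $S,S'$ are disjoint holding sets. We take $\kappa=1$. The proof of (i) shows that (2) holds. For each $i\in S$ that receives a jump edge from $S$, let $\pi(i)$ be the tail of one such edge, and do the same in $S'$. Choose the weights as in the proof of Theorem 12. Then (11) holds again, because near $x$ the input $z_i$ stays in a compact subset of the appropriate open half-line.

Take a solution in $[0,1]^n$ with $x_S(0)=0$ and $x_{S'}(0)=\mathbf 1$. At almost every time, the set $B$ of maximizers in $S$ has a common velocity $c$. Since $B$ is not drifting, some $i\in B$ receives no jump edge from $B$ and satisfies $i\notin\mathcal I_d$, or $N_i=\emptyset$, or $N_i\not\subseteq B$. If $\pi(i)$ is defined, it lies in $S\setminus B$, and $c<0$ by (11). Otherwise $N_i\subseteq S$ by (9), and Lemma 2 gives $c\le0$. So $x_S\equiv0$, and by symmetry $x_{S'}\equiv\mathbf 1$.

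(iii) One direction is (i). For the other, apply (ii) with the signum function at all jump nodes and jump edges, and the identity elsewhere. ∎

Without jump edges we can again decide consensus for each individual system. This turns the combined theorem of [1] into an equivalence whenever the root functions have one-sided limits.

**Corollary 17.** *Suppose that all $g_{ij}$ are continuous at the origin and that $f_i(0^\pm)$ exist for every root $i$. For any given weights, (1) achieves consensus if and only if $\mathcal G$ has a directed spanning tree and either condition (i) or (ii) of Theorem 5 holds, or there are exactly two roots $i,j$ and $p_ip_j=q_iq_j$.*

*Proof.* By Lemma 4 we may assume that there is a spanning tree and that $|\mathcal I_r|\ge2$. The inputs of the roots tend to zero as their states approach agreement, so $K_{\mathcal I_r}\subseteq\prod_i[-q_i,p_i]$. Hence (i) gives $D_{\mathcal I_r}\subseteq\{0\}$. If there are two roots, their inputs have opposite signs. So $p_ip_j=q_iq_j>0$ implies $q_j\nu_i+p_i\nu_j=0$ on $K_{\mathcal I_r}$, and again $D_{\mathcal I_r}\subseteq\{0\}$. If both products vanish, (i) holds. Sufficiency now follows from Lemma 4.

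If none of the conditions holds, we may assume by symmetry that $p_i>0$ for all roots. Apply Lemma 11 to $S=\mathcal I_r$ with all nodes of type (N), so that no weight is changed. If some $q_i$ is zero, then $\rho>1$. Otherwise the last assertion of that lemma applies. ∎

**Remark 18.** Theorem 16(i) needs no one-sided limits. For instance, an acyclic graph with a spanning tree has no drifting set, since a drifting set contains a cycle. Every holding set contains the root, as one sees from its first node in a topological order. On such a graph, consensus is achieved for all sign-preserving $f_i$ and $g_{ij}$.

## 4 A computational perspective on the consensus conditions

A spanning tree can be detected in linear time. Condition (A) is also easy to test. Start with $S=\mathcal I$ and repeatedly delete a node that violates the requirement in Definition 15. No node of a drifting set is ever deleted, so (A) holds exactly when the process ends with the empty set.

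Condition (B) is harder. The sets in (9) are a special case of the quorums of a federated Byzantine agreement system. Lachowski [10] proved that deciding the existence of two disjoint quorums is NP-complete, by reduction from Set Splitting. We reduce from the same problem, but must respect the form of (9) and keep $\mathcal G_d$ acyclic.

**Theorem 19.** *Given $\mathcal G$, $\mathcal I_d$ and $\mathcal E_d$, it is coNP-complete to decide whether (A) and (B) hold. It is also coNP-complete to decide whether (8), with each $g_{ij}$ equal to the identity or to the signum function, achieves consensus for all weights. Both problems remain coNP-complete when $\mathcal G$ is strongly connected, $\mathcal G_d$ is acyclic and $\mathcal I_d=\emptyset$.*

*Proof.* A negative answer to the first problem is certified by a drifting set or by two disjoint holding sets. By Theorem 12, a negative answer to the second is certified by a cycle of $\mathcal G_d$ of length at least three or by two disjoint holding sets. So both problems are in coNP. Under the stated restrictions, both are equivalent to (B).

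Set Splitting asks, for subsets $C_1,\dots,C_m$ of a finite set $U$, whether $U$ has a partition into $U_1,U_2$ such that each $C_k$ meets both parts. It is NP-complete [14]. We may assume that $m\geq1$ and that the $C_k$ are nonempty and cover $U$.

Take as nodes the elements of $U$, two nodes $s_1,s_2$, and nodes $c_{lk}$ for $l=1,2$ and $k=1,\dots,m$. Add

- a jump edge from each $s_l$ to each $u\in U$;
- a jump edge from $u$ to $c_{lk}$ whenever $u\in C_k$;
- an edge from each $c_{lk}$ to $s_l$ that is not a jump edge.

Then $\mathcal G$ is strongly connected and $\mathcal G_d$ is acyclic. By (9), a nonempty set $S$ is holding exactly when three rules are met. If $S$ meets $U$, it contains $s_1$ or $s_2$. If it contains $c_{lk}$, it meets $C_k$. If it contains $s_l$, it contains $c_{l1},\dots,c_{lm}$.

It follows that every holding set contains $s_1$ or $s_2$, and therefore meets every $C_k$. So two disjoint holding sets $S,S'$ give the splitting $U\cap S$, $U\setminus S$. Conversely, a splitting gives the disjoint holding sets $U_l\cup\{s_l,c_{l1},\dots,c_{lm}\}$, $l=1,2$. ∎

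## 5 Conclusion

For sign-preserving node nonlinearities on a fixed digraph, consensus of all Filippov solutions has been characterized by a spanning tree and the behavior of the root functions at the origin. Discontinuous edges introduce two obstructions that may lie anywhere in the graph: groups that drift together, and disjoint groups that hold their positions. Excluding both is necessary and sufficient for consensus under all weights and all sign-preserving functions with given jump nodes and jump edges, and deciding this is coNP-complete.

Three cases remain without an exact criterion here when jump edges are present: a single given weight matrix, given functions with jumps that are not proper, and given nonlinear node functions in the presence of a drifting set of two nodes.
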